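# Principal Component Regression Without Gaussian Data: A Finite-Sample Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact risk formulas for principal component regression (PCR) rest on restrictive models of the data. Gedon, Ribeiro and Schön (2024) assume Gaussian features, finitely many spikes and a linear outcome, and pass to a proportional limit. We prove a finite-sample formula that needs none of these assumptions and no eigengap. The features may be dependent and heavy-tailed, the outcome may be nonlinear, and the test covariance is arbitrary. We require only that quadratic forms of the data concentrate in $L^q$ for some $q>2$, and we show that the result fails at $q=2$. In the latent factor model the error is $n^{-1/2}$ up to logarithms. This rate cannot be improved in general, even for Gaussian data. The proof approximates PCR by a few ridge estimators with complex penalties and follows them jointly as the samples are inserted.

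## 1. Introduction

Precise risk formulas explain much of the behaviour of large regression models, including double descent. For ridge regression they hold at finite sample size, for general covariances and for non-Gaussian data (Cheng & Montanari, 2024).

PCR regresses the outcome on the first $k$ sample principal components. It is harder to analyse because it cuts the spectrum discontinuously, and at a random place. Gedon et al. (2024, Theorem 2) give its limiting risk for a Gaussian spiked covariance model as $p/n\to\gamma$. Green & Romanov (2024) treat bounded covariances and independent coordinates in the same limit. Neither result has a rate. Cheng (2026) obtains finite-sample formulas for analytic spectral filters and lists PCR as an open problem.

Our main contribution is a *finite-sample formula for the risk of PCR on non-Gaussian, misspecified data*. The formula involves only second moments, and its error bound is explicit. We extend it to *arbitrary covariate shift*. We also show that the *moment condition and the order of the error are sharp*. The dimension enters the bound only through an effective rank of the spectral tail.

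## 2. Background and problem

We write $|\cdot|$ for the norm of a vector, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_q$ for the $L^q$ norm. The letters $c,C$ denote positive constants.

### 2.1. Data generating process

Let $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i\le n$, be independent copies of $(x,y)$, with $n\ge3$. The matrix $\Sigma=\mathbb E xx^\top$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$. Put
$$\beta=\Sigma^{-1}\mathbb E[xy],\qquad \nu=y-\beta^\top x,\qquad \sigma^2=\mathbb E\nu^2,\qquad \tilde x=\Sigma^{-1/2}x .$$

**Assumption 1.** There are $q>2$ and $M\ge1$ such that $\|\nu^2\|_q\le M\sigma^2$ and
$$\|\tilde x^\top A\tilde x-\operatorname{Tr}A\|_q\le M\|A\|_F\quad\text{for all symmetric }A.$$

The residual $\nu$ may depend on $x$, so nonlinear and heteroscedastic outcomes are allowed. The condition on $\tilde x$ holds for independent centred coordinates with $2q$ bounded moments (Whittle, 1960), and under convex concentration (Adamczak, 2015). It is preserved by linear maps of $x$, and by appending finitely many uncorrelated coordinates with $2q$ moments. It therefore covers factor models whose factors lie on a curved low-dimensional manifold.

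### 2.2. Random matrix theory background

**Effective regularization.** For $\operatorname{Im}z>0$, the equation
$$z=\Phi(\kappa):=\kappa\Big(1-\frac1n\sum_{j}\frac{\lambda_j}{\lambda_j-\kappa}\Big)\tag{1}$$
has a unique solution $\kappa(z)$ with positive imaginary part.

**Marčenko–Pastur.** There is a compactly supported probability measure $\mu$ on $[0,\infty)$, with $\mu(\{0\})=(1-p/n)_+$, such that
$$m(z):=\int\frac{d\mu(x)}{x-z}=-\frac1{\kappa(z)}.$$
See Silverstein & Choi (1995) for both facts. The last formula extends $\kappa$ to $\mathbb C\setminus[0,\infty)$. Throughout, $\kappa=\kappa(z)$ and $\kappa'=\kappa(z')$. A prime never denotes a derivative.

### 2.3. Problem formulation

**PCR model.** Let $X$ and $\boldsymbol y$ collect the data, and let $(\hat\lambda_j,\hat v_j)$ be the ordered eigenpairs of $X^\top X/n$. For $1\le k\le\min(p,n-1)$,
$$\hat\beta=\frac1n\sum_{j\le k,\ \hat\lambda_j>0}\hat\lambda_j^{-1}\hat v_j\hat v_j^\top X^\top\boldsymbol y .$$

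**Risk.** The prediction error on a new sample is $R(\hat\beta)=\sigma^2+|\Sigma^{1/2}(\beta-\hat\beta)|^2$.

**Cutoff.** Fix any $t>0$ with $n\mu((t,\infty))=k$. One exists by Appendix A.1. We write $\langle\cdot\rangle$ for the average over independent uniform points $z,z'$ of the circle $|z|=t$.

## 3. Analysis of in-distribution risk

### 3.1. Risk of PCR

Define
$$D(z,z')=\tfrac1n\operatorname{Tr}\big[\Sigma^2(\Sigma-\kappa)^{-1}(\Sigma-\kappa')^{-1}\big],$$
$$B(z,z')=\sigma^2+\kappa\kappa'\,\beta^\top\Sigma(\Sigma-\kappa)^{-1}(\Sigma-\kappa')^{-1}\beta,$$
and $\bar\beta=\langle\Sigma(\Sigma-\kappa)^{-1}\beta\rangle$. The *deterministic excess risk* is
$$\mathcal E=|\Sigma^{1/2}(\beta-\bar\beta)|^2+\Big\langle\frac{DB}{1-D}\Big\rangle.\tag{2}$$
The first term is a squared bias. The second is the variance caused by both the residuals and the design. The averages converge absolutely.

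The error is measured by
$$\Delta^2=\frac1n\sup_{|z|=t,\ z\ne t}B(z,\bar z),\qquad \Gamma=\frac{(1+\rho)\,n}{n-k},\qquad \rho=\frac{\sum_{j>9n}\lambda_j}{n\lambda_{9n}},$$
with $\rho=0$ if $p\le9n$. We always have $\rho\le p/n$. For polynomially or exponentially decaying summable spectra, $\rho$ is bounded whatever $p$ is.

> **Theorem 1** (Finite-sample PCR risk)**.** There is a constant $C_q$, depending only on $q$, with the following property. Let Assumption 1 hold, let $0<\varepsilon<1$, and suppose that
> $$L:=\varepsilon^{-120/(q-2)}(M\Gamma\log n)^{C_q}\le n .$$
> Then, with probability at least $1-\varepsilon$,
> $$\big|R(\hat\beta)-\sigma^2-\mathcal E\big|\le L\Big(\Delta\sqrt{\mathcal E}+n^{(3-q)_+/2}\Delta^2\Big).$$
> If $\mathbb E[\nu\mid x]=0$ and $\mathbb E[\nu^2\mid x]=\sigma^2$, the same bound holds for $\mathbb E[R(\hat\beta)\mid X]$.

For $q\ge3$, the relative error in the excess risk is small as soon as $\mathcal E\gg L^2\Delta^2$. If all moments are available, we may take $\varepsilon$ to be any negative power of $n$ at the cost of an arbitrarily small power of $n$ in $L$. The bound then holds for all admissible $k$ simultaneously.

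The next result shows that $\Delta^2$ is no larger than the cost of fitting or omitting about one component.

> **Proposition 1** (Size of the error)**.** We have $\mathcal E\le C\Gamma n\Delta^2$ and
> $$\Delta^2\le\frac{4\,\mathbb Ey^2}{n}+4\max\Big\{\lambda_j\beta_j^2:\ \lambda_j\le\frac{24\,nt}{n-k}\Big\},$$
> where $\beta_j$ are the coordinates of $\beta$ in an eigenbasis of $\Sigma$ and $\max\emptyset=0$. If $\mu([t-\eta,t+\eta])\ge c_0\eta/t$ for all $0<\eta\le t$, then for every $\beta$,
> $$\Delta^2\le C(1+\rho)^2\,\mathbb Ey^2/(c_0^2n).$$

All proofs are in Appendix A.

### 3.2. Risk of baseline methods

Replacing the average in (2) by evaluation at $z=z'=-\lambda$ gives the known formula for ridge regression with penalty $\lambda$. For full regression, $k=p<n$, we may take $t$ small. Then $\kappa$ is analytic in the disc $|z|\le t$ and $\kappa(0)=0$, so (2) reduces to $\sigma^2p/(n-p)$.

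## 4. Analysis of covariate-shifted risk

Take any test distribution with finite second moments. Let $\Sigma_T$, $\beta_T$ and $\sigma_T^2$ be its second-moment matrix, best linear predictor and residual variance. The test risk is $R_T(\hat\beta)=\sigma_T^2+|\Sigma_T^{1/2}(\beta_T-\hat\beta)|^2$. Put
$$D_T(z,z')=\tfrac1n\operatorname{Tr}\big[\Sigma_T\Sigma(\Sigma-\kappa)^{-1}(\Sigma-\kappa')^{-1}\big],$$
$$\mathcal E_T=|\Sigma_T^{1/2}(\beta_T-\bar\beta)|^2+\Big\langle\frac{D_TB}{1-D}\Big\rangle,\qquad \Delta_T^2=\|\Sigma^{-1/2}\Sigma_T\Sigma^{-1/2}\|\,\Delta^2 .$$

> **Theorem 2** (Covariate-shifted PCR risk)**.** Under the hypotheses of Theorem 1, with probability at least $1-\varepsilon$,
> $$\big|R_T(\hat\beta)-\sigma_T^2-\mathcal E_T\big|\le L\Big(\Delta_T\sqrt{\mathcal E_T}+n^{(3-q)_+/2}\Delta_T^2\Big).$$

In Theorem 4 of Gedon et al. (2024), the shift changes finitely many eigenvalues and no eigenvectors. Here $\Sigma_T$ need not commute with $\Sigma$.

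## 5. Examples

### 5.1. Latent factors and power laws

> **Corollary 1** (Latent factor model)**.** Let $p/n\to\gamma\in(0,\infty)$ and $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d,1,\dots,1)$, where $d$ is fixed and the ratios $\lambda_j/p$, $j\le d$, have distinct positive limits. Let $\beta$ be supported on the first $d$ coordinates, and let $M$ and $\mathbb Ey^2$ be bounded. Fix $c>0$. The cutoffs can be chosen so that, for any sequence $k\le\min(p,(1-c)n)$,
> $$R(\hat\beta)=\sigma^2+\mathcal E+O_P\big(n^{-1/2}(\log n)^{C_q}\big).$$
> If Assumption 1 holds for every $q$, with $M$ depending only on $q$, then almost surely the maximal error over these $k$ is at most $n^{-1/2+o(1)}$.

This includes the data generator of Gedon et al. (2024) with a positive decay rate. It also allows non-Gaussian factors, heavy-tailed noise and an outcome that is a nonlinear function of the factors.

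> **Corollary 2** (Power laws)**.** Let $\lambda_j\asymp j^{-a}$ and $\lambda_j\beta_j^2\le Cj^{-b}$ with $a,b>1$. Let $q=3$, and let $M$ and $\sigma$ be bounded. For any $p$ and $k\le n/2$,
> $$|R(\hat\beta)-\sigma^2-\mathcal E|=O_P\big(k^{-1/2}(\log n)^{C}\big)\cdot\big(\mathcal E+k/n+k^{1-b}\big).$$

The sum $k/n+k^{1-b}$ is the classical rate for spectral cutoff. The formula thus resolves the risk below that rate, however smooth the signal is.

### 5.2. Sharpness

> **Proposition 2.** (a) There are Gaussian problems with $\Gamma$ and $\mathcal E$ bounded and $\Delta=O(n^{-1/2})$ in which $R(\hat\beta)$ has fluctuations of order $n^{-1/2}$.
>
> (b) There are problems that satisfy the inequalities of Assumption 1 with $q=2$, with $M$ and $\Gamma$ bounded and $\Delta=O(n^{-1/2})$, in which $R(\hat\beta)$ has fluctuations of order one.

## 6. Related work

**PCR analysis.** Xu & Hsu (2019) study regression on the population components. Bing et al. (2021), Hucker & Wahl (2023) and Kim et al. (2026) bound the risk of PCR up to constants. The closest exact result is that of Green & Romanov (2024). They assume a linear model, independent coordinates with $4+\delta$ moments, a bounded convergent spectrum, finitely many outliers and regular edges. Stark et al. (2026) show that a weak-convergence step in that argument needs further justification, and supply a replacement for continuous filters. Our proof does not use that step.

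**Spectral filters.** The two-point function in (2) is known. It underlies the formulas of Green & Romanov (2024), Stark & Dörnemann (2026) and Cheng (2026). Velikanov et al. (2024) derive related formulas non-rigorously, and Patil et al. (2024) treat ridge regression under covariate shift. What we add is the error bound for the discontinuous rank-$k$ cutoff under Assumption 1.

**Methods.** The sample-by-sample interpolation is due to Cheng & Montanari (2024), and Cheng (2026) develops it for complex parameters. Its use at small scales follows the method of characteristics (von Soosten & Warzel, 2019). Fan et al. (2026) and Ma & Misiakiewicz (2026) prove local laws under quadratic-form concentration on regular spectral domains. Lemma 2 adapts the barrier argument of Srivastava & Vershynin (2013), with the corrective shifts of Chafaï & Tikhomirov (2018). Reducing PCR to ridge regressions is an algorithmic idea of Frostig et al. (2016).

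## 7. Conclusion

**Guide to choosing $k$.** When the bound holds simultaneously over a range of $k$, the minimizer of (2) over that range is optimal up to twice the largest error. If $\Gamma$ and $n\Delta^2$ are bounded, Proposition 1 rules out an interpolation peak, including at $p=n$.

**Summary.** The risk of PCR is determined by the second moments of the data, up to an explicit error. This needs no Gaussianity, linear outcome, spiked structure or proportional limit.

**Limitations and future work.** The exponents in $L$ are not optimized. The factor $\Gamma^{C_q}$ makes the bound uninformative when $k$ is very close to $n$, or when a flat tail has dimension far above $n$. The interpolator $k=n$, which Gedon et al. and Green & Romanov include, is not covered. For $q$ near 2 we obtain convergence in probability only.

## A. Proofs

Take $\Sigma$ diagonal and put
$$g=(\nu/\sigma,\tilde x),\qquad s=(\sigma,\Sigma^{1/2}\beta),\qquad \Lambda=\operatorname{diag}(0,\Sigma).$$
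If $\sigma=0$, let the first coordinate of $g$ be an independent random sign. Then $y=s^\top g$ and $\mathbb Egg^\top=I$. Assumption 1 and Hölder's inequality give
$$\|g^\top Ag-\operatorname{Tr}A\|_q\le CM\|A\|_F\quad\text{for every complex matrix }A.\tag{A-1}$$
Let $Z$ have rows $g_1^\top,\dots,g_n^\top$. Put $K=Z\Lambda Z^\top/n=XX^\top/n$ and $S_i=n^{-1}\sum_{l\le i}g_lg_l^\top$.

In A.2–A.5, $\lesssim$ and $O(\cdot)$ hide a power of $M\Gamma\log n$ that depends only on $q$. Set
$$\ell=\varepsilon^{-3/(q-2)}(M\Gamma\log n)^{C_q^*},$$
where $C_q^*$ is large compared with the hidden powers. These do not depend on $C_q^*$. We choose $C_q$ last. The hypothesis $L\le n$ then makes $n/\ell^{40}$ larger than every hidden factor.

### A.1. Deterministic estimates

For $z\notin[0,\infty)$, let $\eta=\operatorname{dist}(z,[0,\infty))$ and
$$\alpha=\frac z\kappa=\int\frac{z\,d\mu}{z-x},\qquad w_j=\frac{\kappa}{\kappa-\lambda_j}=\frac1{1+\lambda_jm},$$
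$$N=n\int\frac{\eta^2\,d\mu}{|x-z|^2},\qquad N_4=n\int\frac{\eta^4\,d\mu}{|x-z|^4}.$$
Taking imaginary parts in (1) gives
$$u_n:=1-D(z,\bar z)=\frac{\operatorname{Im}z}{\operatorname{Im}\kappa}=\frac{n\eta^2}{|\kappa|^2N}\in(0,1).\tag{A-2}$$
We also have
$$|m|\ge\operatorname{dist}(m,(-\infty,0])\ge N/(n\eta).\tag{A-3}$$
For $\operatorname{Re}z\ge0$ the right side equals $|\operatorname{Im}m|$. For $\operatorname{Re}z<0$, use $\operatorname{Re}m>0$ and $\operatorname{Re}(-zm)\ge N/n$.

For $\operatorname{Im}z>0$,
$$\bar\Theta(z):=n\int\arg(z-x)\,d\mu(x)=n\arg\kappa+\sum_j(\operatorname{Im}w_j-\arg w_j).\tag{A-4}$$
Indeed, $n\int\log(z-x)\,d\mu$ and $n\log\kappa+\sum_j(w_j-1-\log w_j)$ both have $z$-derivative $n/\kappa$, and their difference vanishes at infinity.

**Lemma 1.** We have $|\alpha|\le4+\rho$. If $\mu([0,|z|])\ge\theta>0$, then $|\alpha|\ge\theta/12$ and $|\arg\alpha|\le\pi(1-\theta/2)$.

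*Proof.* We may assume $\operatorname{Im}z>0$. Put $r=|\kappa|$. By (A-2), $\sum_j|\lambda_j/(\lambda_j-\kappa)|^2<n$. Each $\lambda_j\ge r/2$ contributes at least $1/9$, so $\lambda_{9n}<r/2$ if $p\ge9n$. In $\alpha=1-n^{-1}\sum_j\lambda_j/(\lambda_j-\kappa)$, the first $9n$ terms contribute at most 3 by Cauchy–Schwarz. The remaining terms contribute at most $\rho$.

Next let $F(r)=1-n^{-1}\sum_j\lambda_j/(\lambda_j+r)$, an increasing function. The number $r_0=1/m(-|z|)$ satisfies $r_0F(r_0)=|z|$ and $r_0\le2|z|/\theta$. Equation (1) can be written as
$$z=u_n\kappa+P,\qquad P=\frac{r^2}n\sum_j\frac{\lambda_j}{|\lambda_j-\kappa|^2}>0 .$$
Since $(\lambda-3r)(\lambda+r)\le|\lambda-\kappa|^2$, we have $u_n+3P/r\ge F(r)$. If $\arg\kappa\le2\pi/3$, then $|z|\ge(u_nr+P)/2\ge rF(r)/6$. Otherwise $|\lambda_j-\kappa|\ge\lambda_j+r/2$, so $|z|\ge rF(r/2)$. In both cases $|z|\ge(r/6)F(r/6)$, which forces $r\le6r_0$.

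Finally, $\arg\alpha=\arg z-\arg\kappa\in(-\pi,0)$, so the angle bound is clear if $\operatorname{Re}\kappa>0$. Otherwise $|w_j|\le1$ and $\arg w_j\le0$, so (A-4) gives $n\arg\kappa\le\bar\Theta$. For $0\le x\le|z|$ we have $\arg(z-x)\le(\pi+\arg z)/2$. Hence $|\arg\alpha|\le(\pi-\arg z)(1-\theta/2)$. □

The bound on $|\alpha|$ shows that $\mu$ has no atom in $(0,\infty)$. Letting $\kappa$ tend to a real number $\kappa_0>0$ in (A-4) gives
$$\sum_j\frac{\lambda_j^2}{(\lambda_j-\kappa_0)^2}<n\quad\Longrightarrow\quad \Phi(\kappa_0)>0\ \text{ and }\ n\mu\big((\Phi(\kappa_0),\infty)\big)=\#\{j:\lambda_j>\kappa_0\}.\tag{A-5}$$
Thus $t$ exists by continuity if $k<\min(p,n)$, and by (A-5) with small $\kappa_0$ if $k=p<n$.

### A.2. A lower bound on the sample covariance

Let $\tilde S_i$ be $S_i$ without its first row and column.

**Lemma 2.** With probability at least $1-\varepsilon/2$, for all $0\le i\le n$,
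$$\tilde S_i+t\Sigma^{-1}+(1-i/n)I\succeq c\,\Gamma^{-2}I.\tag{A-6}$$

*Proof.* Let $\theta=\alpha(-t)/2\ge1/(4\Gamma)$ and $i_0=\lfloor(1-\theta/2)n\rfloor$. It suffices to show $\tilde S_{i_0}+t\Sigma^{-1}\succeq\theta^2I/4$. Start from $A=t\Sigma^{-1}+\theta I$. By (1), $\operatorname{Tr}A^{-1}\le n\phi$ with $\phi=(1-2\theta)/\theta$. We update $A$ once per sample, keeping it positive definite and never increasing $\operatorname{Tr}A^{-1}$.

Before each update, add $n^{-2/3}I$ for as long as $\|A^{-1}\|>n^{2/3}$. Each addition lowers the trace by at least $n^{2/3}/2$. All additions together therefore amount to at most $2\phi n^{-1/3}I$.

Then replace $A$ by $A+(\tilde x\tilde x^\top-\tau I)/n$, where $\tilde x$ is the next sample and
$$\tau=(1-n^{-1/6})^2\,\frac{\min(Q_2,n^{1/6})}{1+Q_1},\qquad Q_1=\frac{\tilde x^\top A^{-1}\tilde x}{n},\qquad Q_2=\frac{\tilde x^\top A^{-2}\tilde x}{\operatorname{Tr}A^{-2}} .$$
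We have $A^{-1}\preceq(A-\tau/n)^{-1}\preceq A^{-1}/(1-n^{-1/6})$. So the shift raises the trace by at most $\tau\operatorname{Tr}A^{-2}/(n(1-n^{-1/6}))$. By the Sherman–Morrison formula, the rank-one term lowers it by at least as much.

Conditionally on the past, $\mathbb EQ_2=1$, $\mathbb EQ_2^2\lesssim1$, $\mathbb EQ_1\le\phi$ and $\|Q_1-\mathbb EQ_1\|_2\lesssim n^{-1/6}$. Hence $\mathbb E\tau\ge\theta/(1-\theta)-O(n^{-1/6})$. By Azuma's inequality, with probability at least $1-\exp(-n^{1/3}/2)\ge1-\varepsilon/2$, the sum of the $i_0$ shifts $\tau/n$ is at least $\theta+\theta^2/2-O(n^{-1/6})$. The final matrix is positive definite, which proves the claim. □

### A.3. Interpolation between population and sample

For non-real $z$ and $0\le i\le n$, define
$$P_i=S_i/\alpha+(1-i/n)I,\qquad G_i=(\Lambda P_i-\kappa)^{-1}\Lambda,\qquad b_i=-\kappa(\Lambda P_i-\kappa)^{-1}s=s-G_iP_is .$$
The inverse exists because $\Omega_i=\alpha\Lambda^{1/2}P_i\Lambda^{1/2}-z$ has definite imaginary part. The matrix $G_i$ is complex symmetric. At the endpoints,
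$$\operatorname{Tr}G_0=n(1-\alpha),\qquad b_0(z)^\top b_0(z')=B(z,z'),\qquad b_n=s-\Lambda Z^\top(K-z)^{-1}\boldsymbol y/n .$$

Fix a real vector $s_0$ and a real matrix $0\preceq T\preceq I$. For $A\in\{I,T\}$ put
$$e_i=\frac{\operatorname{Tr}(G_i-G_0)}n,\qquad H_i^A=\frac{\operatorname{Tr}[G_i(z)AG_i(z')]}n,\qquad v_i=1-\frac inD(z,z'),\qquad \bar H_i^A=\frac{H_0^A}{v_i}.$$
Note that $H_0^I=D$. The relevant scales are
$$u_i=v_i(z,\bar z),\qquad a_i=nu_i,\qquad \vartheta=\frac{\eta}{u_n|\kappa|},\qquad \zeta_i=\frac1{\vartheta u_i}.$$
By (A-2) and (A-3), $\vartheta\le1$ and $\vartheta^2a_n=N$. Therefore
$$a_i\ge\max(N,n-i),\qquad \zeta_i\ge1/u_i,\qquad \zeta_i/n\le(Na_i)^{-1/2}.\tag{A-7}$$

We now define a squared norm that is nearly conserved along the interpolation. Give matrices the Frobenius inner product, and set
$$\psi(z)=\bigoplus_{l\ge0}\frac{T^{1/2}G_0}{\sqrt n}\otimes\Big(\frac{G_0}{\sqrt n}\Big)^{\otimes l},\qquad J_i(z)v=\big(T^{1/2}v,\ \sqrt{1-i/n}\;\psi(z)\otimes v\big).$$
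Then $\psi(z')^*\psi(z)=\bar H_n^T(z,\bar z')$, $|\psi|^2\le1/u_n$ and $\|J_i\|^2\le u_i/u_n$. For deterministic weights $\omega_z$ on a finite set $\mathcal Z$, define
$$Y_i=\Big|(T^{1/2}s_0,0)+\sum_z\omega_zJ_i(z)b_i(z)\Big|^2,$$
$$W_z=\frac{|\omega_z||b_0(z)|}{\sqrt{u_n(z)}},\qquad \delta=\sum_zW_zN(z)^{-1/2},\qquad \delta_1=\sum_zW_zN(z)^{-(\min(q,3)-2)/2}.$$
Finally, let $\Theta(z)=\sum\arg(z-x)$, the sum running over the $n$ eigenvalues $x$ of $K$.

**Lemma 3.** Let $\mathcal Z$ be a deterministic set of at most $C\log^2n$ non-real points, closed under conjugation. Suppose that each satisfies
$$t/2\le|z|\le2t,\qquad \mu([0,|z|])\ge\frac{n-k}{2n},\qquad N(z)\ge\ell^{10}.$$
With probability at least $1-\varepsilon$, (A-6) holds and
$$|Y_n-Y_0|\le\ell\delta\sqrt{Y_0}+\ell^4\delta\delta_1.\tag{A-8}$$
On the same event, every $z\in\mathcal Z$ in the first quadrant satisfies
$$\eta^2|(K-z)^{-1}\boldsymbol y|^2\le2N|b_0|^2,\tag{A-9}$$
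$$|\Theta-\bar\Theta|\le C\ell^2\big((N_4+1)/N\big)^{1/4}.\tag{A-10}$$

*Proof.* **Step 1: operator norm.** We claim that (A-6) at time $i$ implies $\|G_i\|\lesssim\zeta_i$. The nonzero block of $G_i/\alpha$ is the inverse of $\tilde S_i+(1-i/n)\alpha-z\Sigma^{-1}$. On a unit vector, the quadratic form of this matrix is
$$f=x_1+x_2\alpha-x_3z/t,\qquad x_2=1-i/n,$$
with all $x_l\ge0$ and $x_1+x_2+x_3\gtrsim1$. It suffices to show $|f|\gtrsim\vartheta u_i$ for $\operatorname{Im}z>0$.

If $\operatorname{Re}z<0$, the three terms lie in the closed fourth quadrant, so $|f|\gtrsim1$. Let $\operatorname{Re}z\ge0$. Lemma 1 gives $|x_1+x_2\alpha|\gtrsim x_1+x_2$. Hence either $|f|\gtrsim1$ or $x_3\gtrsim1$. In the second case $|\operatorname{Im}f|\gtrsim\eta/t+x_2|\operatorname{Im}\alpha|$. This is enough, because $\vartheta u_i\le\eta/|\kappa|+x_2\vartheta$ and $\vartheta=\sin\arg\kappa\lesssim\eta/t+|\operatorname{Im}\alpha|$.

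**Step 2: one update.** Consider the step from $i-1$ to $i$. Write $g=g_i$ and $j=n-i+1$, and drop the index $i-1$. Thus $a\ge j$. The scales at times $i-1$ and $i$ agree within a factor 2. First subtract $I/n$ from $P$, which gives
$$G^\circ=(I-G/n)^{-1}G,\qquad b^\circ=b+G^\circ b/n .$$
Then add the new sample. With $\xi=(g^\top G^\circ g-\operatorname{Tr}G_0)/n$,
$$G_i=G^\circ-\frac{G^\circ gg^\top G^\circ}{n(1+\xi)},\qquad b_i=b^\circ-\frac{G^\circ gg^\top b^\circ}{n(1+\xi)}.\tag{A-11}$$

We stop at the first time that (A-6) fails, that some $|\xi(z)|$ exceeds $1/2$, or that one of the following fails for some $z,z'\in\mathcal Z$:
$$|e_i|\le\frac{\ell\zeta_i}n,\qquad|H_i^I-\bar H_i^I|\le\frac{\ell^2\zeta_i\zeta_i'}n,\qquad|H_i^T-\bar H_i^T|\le\frac{\ell^3\zeta_i\zeta_i'}n,\tag{A-12}$$
$$|Y_i-Y_0|\le\ell\delta\sqrt{Y_0}+\ell^4\delta\delta_1.\tag{A-13}$$
We impose (A-13) for the given $(\omega,T,s_0)$, and also for a unit weight at each single point with $T=I$ and $s_0=0$. In the latter case $Y_i=|b_i|^2u_i/u_n$.

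Before stopping, we therefore have
$$\|G\|\lesssim\zeta,\qquad\|G\|_F^2\lesssim n/u,\qquad|b|^2\lesssim|b_0|^2/u,$$
and the same bounds for $G^\circ$ and $b^\circ$. Let $H^{A\circ}$ be $H^A$ computed from $G^\circ$. Since $G^\circ-G=GG^\circ/n$,
$$|H^{A\circ}-H^A|\lesssim\frac1n\min\Big(\zeta\zeta',\frac{\zeta+\zeta'}{\sqrt{uu'}}\Big).$$
Hence $H^{A\circ}-\bar H_i^A$ also obeys the bounds (A-12), up to hidden factors.

From now on, norms of random variables are conditional on the past. By (A-1),
$$\xi=e+\xi_0+O(1/a),\qquad \xi_0=\frac{g^\top G^\circ g-\operatorname{Tr}G^\circ}n,\qquad\|\xi_0\|_q+\|\xi\|_q\lesssim a^{-1/2}.$$
The probability of ever stopping because of $\xi$ is thus $\lesssim\sum_{z,i}a^{-q/2}\lesssim\ell^{-5(q-2)}$.

Write $\mathsf N(x)$ for any sum of the following two kinds of term:

- a term with conditional mean zero and $L^q$ norm $\lesssim x/\sqrt j$;
- a remainder whose $L^{q_0}$ norm on the event $\{\max_z|\xi|\le1/2\}$ is $\lesssim x/j$, where $q_0=\max(1,q/3)$.

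Both are set to zero after stopping, and the remainder is set to zero off that event. Since $\sum_j1/j\lesssim1$, the Burkholder and Doob inequalities give the following fact.

> (∗) For deterministic $x$, the maximal partial sum of terms $\mathsf N(x)$ has $L^{q_0}$ norm $\lesssim x$. It exceeds $\ell x/2$ with probability $\lesssim\ell^{-q_0}$.

**Step 3: traces.** Let $A$ be determined by the past, with $|\operatorname{Tr}A|/n\lesssim x$ and $\|A\|_F/n\lesssim x/\sqrt j$. Expanding $1/(1+\xi)$ and using (A-1) gives
$$\frac{\operatorname{Tr}A}n-\frac{g^\top Ag}{n(1+\xi)}=\frac{\operatorname{Tr}A}n\,e+\mathsf N(x).\tag{A-14}$$
We combine this with (A-11) and the identity $G=G^\circ-(G^\circ)^2/n+(G^\circ)^2G/n^2$. Taking $A=(G^\circ)^2$ yields
$$n(e_i-e)=\bar H_i^I(z,z)\,e+\mathsf N(\zeta).$$

Now expand $\operatorname{Tr}[G_iAG_i']-\operatorname{Tr}[GAG']$ for $A\in\{I,T\}$. Up to $O(\zeta\zeta'/j)$, it consists of three terms. Two have the form (A-14), for $G^\circ AG^{\circ\prime}G^\circ$ and for the same matrix with $z,z'$ exchanged. Each is $\mathsf N(\ell\zeta\zeta')$, because $(\zeta'/u)|e|\le\ell\zeta\zeta'/j$. The third is
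$$\frac{(g^\top G^\circ AG^{\circ\prime}g)(g^\top G^\circ G^{\circ\prime}g)}{n^2(1+\xi)(1+\xi')}=H^AH^I+\mathsf N(\ell\zeta\zeta').$$
Here each quadratic form, divided by $n$, has mean $O((uu')^{-1/2})$ and fluctuation $O(\sqrt{\zeta\zeta'/j})$ in $L^q$.

On the deterministic side, $n(\bar H_i^A-\bar H^A)=\bar H^A\bar H_i^I$. Put $E^A=H^A-\bar H^A$. By (A-7) and (A-12), $|E^AE^I|\lesssim\zeta\zeta'/j$, so
$$n(E_i^A-E^A)=\bar H^IE^A+\bar H^AE^I+\mathsf N(\ell\zeta\zeta').$$
Since $v/v_i=1+\bar H_i^I/n$, the three recursions become
$$v_ie_i-ve=\frac{v_i\zeta_i}n\,\mathsf N(1),$$
$$v_i^2E_i^I-v^2E^I=\frac{v_i^2\zeta_i\zeta_i'}n\,\mathsf N(\ell),\qquad v_iE_i^T-vE^T=\frac{v_i\zeta_i\zeta_i'}n\,\mathsf N(\ell^2),$$
where $z'=z$ in the first.

The three prefactors are nondecreasing in modulus. Indeed, $|D(z,z')|^2\le D(z,\bar z)D(z',\bar z')$ gives $|v_i|\ge\sqrt{u_iu_i'}$. Then Cauchy–Schwarz gives
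$$\frac{|v|}{|v_i|}\le1+\frac{|D(z,z')|}{n\sqrt{u_iu_i'}}\le\sqrt{\frac{uu'}{u_iu_i'}}=\sqrt{\frac{\zeta_i\zeta_i'}{\zeta\zeta'}} .$$
Absorb the phases of the prefactors into $\mathsf N$. By Abel summation and (∗), we stop because of (A-12) with probability $\lesssim\ell^{-q_0}$.

**Step 4: the squared norm.** Put
$$V=(T^{1/2}s_0,0)+\sum_z\omega_zJ_ib,\qquad V_1=\sum_z\omega_zJ_i(b_i-b),\qquad U=\frac1{\sqrt n}\Big|\sum_z\omega_z\psi\otimes b\Big|.$$
Then $|V|^2=Y-U^2$, $U^2\le Y/j$ and
$$Y_i-Y=2\operatorname{Re}V^*V_1+|V_1|^2-U^2 .$$
We have $|\omega_z|\|J_i\||b|\lesssim W_z$ and $|\omega_z||\psi||b|/\sqrt n\lesssim W_z/\sqrt a$. In particular $U\lesssim\delta$.

For the linear term, rewrite (A-11) as
$$b_i-b=-\frac{G^\circ(gg^\top-I)b^\circ}n-\frac{(G^\circ)^2b}{n^2}+\frac{\xi\,G^\circ gg^\top b^\circ}{n(1+\xi)}.$$
By (A-1) and (A-7), $V^*V_1=\mathsf N(\delta\sqrt Y)$.

The quadratic term needs a version of (A-1) that is uniform over linear combinations. Given operators $A_z$, $z\in\mathcal Z$, there is a variable $\Xi$ with $\|\Xi\|_q\lesssim1$ such that, for all $A=\sum_zc_zA_z$ simultaneously,
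$$\big||Ag|^2-\|A\|_F^2\big|\le\Xi\,\|A\|_F\sum_z|c_z|\|A_z\|.\tag{A-15}$$
To see this, normalize $\|A_z\|=1$. A unitary change of coefficients produces a Frobenius-orthogonal family $\tilde A_l$ with $\|\tilde A_l\|\le|\mathcal Z|^{1/2}$. By (A-1), the variables $(g^\top\tilde A_l^*\tilde A_rg-\operatorname{Tr}\tilde A_l^*\tilde A_r)/\|\tilde A_l\|_F$ have $L^q$ norm $\lesssim1$, with $0/0=0$. Let $\Xi$ be the Frobenius norm of this array, and apply Cauchy–Schwarz.

Use (A-15) with $A_z=J_iG^\circ/n$ and the random coefficients $c_z=\omega_zg^\top b^\circ/(1+\xi)$. By (A-1) there are $\gamma_z\ge1$ with $\|\gamma_z^2\|_q\lesssim1$ such that
$$|g^\top b^\circ|\le\gamma_z|b|,\qquad|g^\top(b^\circ-b)|\le\gamma_z|b|N^{-1/2}.$$
Put
$$r=\frac1{\sqrt j}\sum_z\frac{W_z\gamma_z}{\sqrt N},\qquad r_1=\frac1{\sqrt j}\sum_zW_z\gamma_z|\xi|,\qquad U_g=\frac1{\sqrt n}\Big|\sum_z\omega_z(g^\top b)\psi\Big|.$$
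Then $V_1=-Ag+O(r)$ and $|\sum_zc_z\psi|/\sqrt n=U_g+O(r+r_1)$. Moreover, (A-12) and the identity
$$\bar H_i^T+(1-i/n)\bar H_n^T\bar H_i^I=\bar H_n^T$$
give $\|A\|_F^2=|\sum_zc_z\psi|^2/n+O(\ell^3r^2)$. Combining these estimates with (A-15),
$$\big||V_1|^2-U_g^2\big|\lesssim(1+\Xi)\,r\,(U_g+r_1+\ell^3r)+r_1(U_g+r_1).\tag{A-16}$$

By (A-1), $U_g^2$ has mean $U^2$ and $L^q$ norm $\lesssim U^2\lesssim\delta\sqrt{Y/j}$. So $U_g^2-U^2=\mathsf N(\delta\sqrt Y)$. By Hölder's inequality, the terms of (A-16) other than $(1+\Xi)rr_1$ and $r_1^2$ have $L^{q/2}$ norm $\lesssim(\delta\sqrt Y+\ell^3\delta^2)/j$.

For those two terms, note that $\|F_1\|_q,\|F_2\|_q\lesssim1$ implies
$$\|F_1F_2\,\xi\,\mathbf 1_{|\xi|\le1/2}\|_{q_0}\lesssim N^{-(\min(q,3)-2)/2}.$$
For $q\ge3$ this is Hölder's inequality. For $q<3$, also use $\|\xi\mathbf 1_{|\xi|\le1/2}\|_{q/(q-2)}\le\|\xi\|_q^{q-2}$. Take $F_1=\gamma_z\gamma_{z'}$, and take $F_2=1+\Xi$ or $F_2=\sqrt{N(z')}\,\xi(z')$. Both terms then have $L^{q_0}$ norm $\lesssim\delta\delta_1/j$.

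Before stopping, $\sqrt Y\lesssim\sqrt{Y_0}+\ell^2\delta_1$. Hence
$$Y_i-Y=\mathsf N\big(\delta\sqrt{Y_0}+\ell^3\delta\delta_1\big).$$
By (∗), we stop because of (A-13) with probability $\lesssim\ell^{-q_0}$.

**Step 5: proof of (A-9).** Let $Q_i=s^\top P_ib_i$. If $P$ changes by a matrix $A$ and $b$ changes to $b_+$, then $b_+-b=-GAb_+$, so $Q$ changes by $b^\top Ab_+$. Therefore
$$Q_i-Q=-\frac{b^\top b^\circ}n+\frac{(g^\top b^\circ)^2}{n(1+\xi)}=\mathsf N\big(|b_0|^2/\sqrt{a_n}\big).$$
By (∗) we may assume $|Q_n-Q_0|\le\ell|b_0|^2/\sqrt{a_n}$. We have
$$-Q_n/\kappa=\boldsymbol y^\top(K-z)^{-1}\boldsymbol y/n,\qquad\operatorname{Im}(-Q_0/\kappa)=|b_0|^2\operatorname{Im}m .$$
Take imaginary parts, multiply by $n\eta$ and use (A-2). The left side of (A-9) is then at most $|b_0|^2(N+\ell\sqrt N)$.

**Step 6: proof of (A-10).** The principal branch of $\operatorname{Tr}\log$ is continuous on matrices with negative definite imaginary part. Following it through the two half-steps gives
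$$\operatorname{Tr}\log\Omega_i-\operatorname{Tr}\log\Omega=-\operatorname{Tr}\log(I+G^\circ/n)+\log(1+\xi)-\log\alpha .$$
No multiple of $2\pi\mathrm i$ appears, since $(1+\xi)/\alpha$ has argument in $[0,\pi)$ and $|\xi|\le1/2$. The imaginary part equals
$$\operatorname{Im}\alpha-\arg\alpha+\operatorname{Im}\xi_0+\frac{\operatorname{Im}H^{I\circ}(z,z)}{2n}+O\Big(|\xi||\operatorname{Im}\xi|+\frac{\zeta}{na}\Big).\tag{A-17}$$

Put $\chi=|D(z,\bar z)-D(z,z)|/u_n$ and $x^2=\min(1,\chi)+\ell^2/N$. Then $|\bar H^I(z,\bar z)-\bar H^I(z,z)|\le\min(2,\chi)/u$. By (A-12),
$$|H^{I\circ}(z,\bar z)-H^{I\circ}(z,z)|\lesssim x^2/u .$$
The real part of this difference is $2\|\operatorname{Im}G^\circ\|_F^2/n$, and its imaginary part is $-\operatorname{Im}H^{I\circ}(z,z)$. Also $|\xi-\xi_0|\lesssim x/\sqrt j$. So (A-17) equals $\operatorname{Im}\alpha-\arg\alpha+\mathsf N(x)$.

The imaginary part of $\operatorname{Tr}\log\Omega_n-\operatorname{Tr}\log\Omega_0$ is $\Theta-n\arg z+\sum_j\arg w_j$, and $n\operatorname{Im}\alpha=\sum_j\operatorname{Im}w_j$. By (A-4) and (∗), we may thus assume $|\Theta-\bar\Theta|\le\ell x$.

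It remains to bound $\chi$. We have $dz/d\kappa=u_n+D(z,\bar z)-D(z,z)$, and the difference of the last two terms has nonnegative real part. Further,
$$\Big|\frac{d\kappa}{dz}\Big|\ge|\kappa|^2\operatorname{Re}\frac{dm}{dz}=\frac{1-2N_4/N}{u_n}.$$
Hence $1+\chi^2\le(1-2N_4/N)^{-2}$ if $N_4\le N/4$. In all cases $\min(1,\chi)\le C\sqrt{N_4/N}$, which gives (A-10).

The exceptional probabilities in Steps 2–6 total $\lesssim\ell^{-(q-2)/3}$. This is at most $\varepsilon/2$ by the choice of $\ell$. Lemma 2 accounts for the other $\varepsilon/2$. □

### A.4. Position of the random cutoff

For $E>0$, the function $\eta\mapsto N(E+\mathrm i\eta)$ is continuous and increasing, and $N/\eta^2$ is decreasing. By (A-3) and Lemma 1, $N\le(4+\rho)n\eta/|z|$. Also $N(t+\mathrm it/2)\ge(n-k)/5$. We can therefore define $h\in[t/n,t/2]$ by
$$N(t+\mathrm ih)=\ell^{40}.$$

**Lemma 4.** There are six points, satisfying the conditions of Lemma 3, such that (A-10) at these points implies $\hat\lambda_{k+1}\le t+h$ and $\hat\lambda_k\ge t-h$. Here $\hat\lambda_{p+1}=0$.

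*Proof.* Take $E=t+3h/4$ if $n\mu((t,t+h/2])\ge\ell^3$, and $E=t+h/4$ otherwise. Choose $z=E+\mathrm i\eta$ with $N(z)=\ell^{12}$. Then $\eta/h\le C\ell^{-14}$.

The points $z$, $z+\mathrm i\eta$ and $z+\eta$ have comparable $N$ and comparable $N_4$. They and their reflections in the line $\operatorname{Re}z=t$ satisfy the conditions of Lemma 3, because $n\mu([t-h,t])\le2\ell^{40}\le(n-k)/2$. Let
$$\phi_1(x)=\frac{2\arg(z-x)-\arg(z+\mathrm i\eta-x)}\pi,\qquad\phi_2(x)=\arg(z-x)-\arg(z+\eta-x).$$
The function $\phi_1$ increases from 0 to 1, and differs from $\mathbf 1_{x>E}$ by at most $C\eta^3/|x-z|^3$. The function $\phi_2$ is comparable to $\eta^2/|x-z|^2$. For a suitable constant $C_1$, the function $\phi=\phi_1+C_1(\eta/h)\phi_2$ therefore satisfies
$$\mathbf 1_{x>E+h/4}\le\phi(x)\le\mathbf 1_{x>E-h/4}+C\,\frac\eta h\,\frac{\eta^2}{|x-z|^2}.$$
Summing over the eigenvalues of $K$ and using (A-10),
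$$\#\{j:\hat\lambda_j>t+h\}\le n\mu((E-h/4,\infty))+C\ell^{-2}+C\ell^2\big((N_4+1)/N\big)^{1/4}.$$

For the first choice of $E$, the right side is at most $k-\ell^3+C\ell^2$. For the second, $N_4\le\ell^3+16(\eta/h)^2N\le2\ell^3$, so the right side is at most $k+C\ell^{-1/4}$. In both cases it is less than $k+1$. The reflected argument shows that fewer than $n-k+1$ eigenvalues of $K$ lie below $t-h$. □

### A.5. Analysis of risk

We prove the bound of Theorem 2. The first assertion of Theorem 1 is the case without shift.

*Proof of Theorems 1 and 2.* By scaling, assume $\|\Sigma^{-1/2}\Sigma_T\Sigma^{-1/2}\|=1$. Take
$$T=\operatorname{diag}(0,\Sigma^{-1/2}\Sigma_T\Sigma^{-1/2}),\qquad s_0=(0,\Sigma^{1/2}(\beta_T-\beta)).$$
For a function $f$ on the eigenvalues of $K$, let $b(f)=s-\Lambda Z^\top f(K)\boldsymbol y/n$. Let $f_k$ equal $1/x$ on the top $k$ eigenvalues and 0 on the rest. Since $H_0^T=D_T$,
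$$R_T(\hat\beta)-\sigma_T^2=|T^{1/2}(s_0+b(f_k))|^2,\qquad\mathcal E_T=|(T^{1/2}s_0,0)+\langle J_0b_0\rangle|^2 .$$
By (A-2) and (A-3),
$$|J_0b_0|\le\frac{|b_0|}{\sqrt{u_n}}=\frac{|b_0||\kappa|\sqrt N}{\sqrt n\,\eta}\le|b_0|\sqrt{\frac{|\kappa|}\eta}.\tag{A-18}$$
The last bound is integrable on the circle, since $\Delta<\infty$ by A.6. This proves the absolute convergence claimed after (2).

**Choice of the weights.** Write $z=te^{\mathrm i\varphi}$ with $|\varphi|\le\pi$. Put $\varphi_0=h/t$ and $z_0=te^{\mathrm i\varphi_0}$. For $x\ge0$ we have $|x-z|\asymp|x-t|+t|\varphi|$. Hence $N(z)\asymp N(t+\mathrm it|\varphi|)$.

Start from the uniform measure on the circle. Move the mass of $0<\varphi<\varphi_0$ to $z_0$. Split $[\varphi_0,\pi]$ into at most $C\log n$ intervals whose endpoints have ratio at most $1.1$. On each, use Gauss–Legendre quadrature with $\lceil10\log n\rceil$ nodes. Treat the lower half-circle by conjugation. This gives positive weights $\omega_z$ with sum one.

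Add the six points of Lemma 4 and their conjugates, with weight zero. Lemma 3 applies, and we work on its event. We have
$$\delta=\sum_z\omega_z\frac{|b_0||\kappa|}{\sqrt n\,\eta}\lesssim\Delta,\qquad\delta_1\le n^{(3-q)_+/2}\delta .$$

Let $F$ be analytic on $\mathbb C\setminus[0,\infty)$, with values in a Hilbert space. Around the left endpoint $\varphi$ of each interval, expand $F(te^{\mathrm i\,\cdot})$ on the disc of radius $\varphi/2$. The quadrature is exact on the Taylor polynomial. Its total error is therefore at most $Cn^{-10}$ times the supremum of $|F|$ on these discs.

**Deterministic side.** The functions $\kappa$ and $w_j$ omit a half-line that starts at 0. By the Schwarz–Pick lemma, their moduli vary by a bounded factor on each disc. So (A-18) gives $|J_0b_0|\lesssim n\Delta$ there, and the quadrature error is negligible.

For $|\varphi|\le\varphi_0$ we have $N\lesssim\min(\ell^{40},n|\varphi|)$, and (A-18) gives $|J_0b_0|\lesssim\Delta\sqrt N/|\varphi|$. Integrating this bound controls the cost of moving the small arcs. Thus
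$$|\sqrt{Y_0}-\sqrt{\mathcal E_T}|\lesssim\ell^{20}\Delta.\tag{A-19}$$

**Sample side.** Let $f_0(x)=\sum_z\omega_z/(x-z)$. Then $Y_n=|T^{1/2}(s_0+b(f_0))|^2$. We claim that, on the eigenvalues of $K$,
$$(x+t)\,|f_k(x)-f_0(x)|\lesssim h/|x-z_0|.\tag{A-20}$$

If $|x-t|\le h$, both $|f_k|$ and $|f_0|$ are $\lesssim1/t$, which suffices. If $|x-t|>h$, Lemma 4 and Cauchy's formula give
$$f_k(x)=\mathbf 1_{x>t}/x=\langle(x-z)^{-1}\rangle .$$
Moving the small arcs changes this average by at most $C\varphi_0h/|x-z_0|^2$. The quadrature, applied to $(x-z)^{-1}-(x+t)^{-1}$, changes it by at most $Cn^{-9}t/(x+t)^2$. Both errors satisfy (A-20).

By (A-6),
$$\|\Lambda Z^\top(K+t)^{-1}\|^2/n\le\|(\tilde S_n+t\Sigma^{-1})^{-1}\|\lesssim1 .$$
Together with (A-20) and (A-9) at $z_0$, this gives
$$|b(f_k)-b(f_0)|^2\lesssim h^2|(K-z_0)^{-1}\boldsymbol y|^2/n\lesssim\ell^{40}\Delta^2.\tag{A-21}$$

Combining (A-8), (A-19) and (A-21),
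$$|R_T(\hat\beta)-\sigma_T^2-\mathcal E_T|\lesssim\ell^{40}\big(\Delta\sqrt{\mathcal E_T}+n^{(3-q)_+/2}\Delta^2\big).$$
This is the stated bound.

**Averaging over the noise.** Under the extra hypothesis of Theorem 1, $\mathbb E[R(\hat\beta)\mid X]$ is unchanged if the residuals are replaced by independent $\mathcal N(0,\sigma^2)$ variables. Given $X$, the error $F=R(\hat\beta)-\sigma^2-\mathcal E$ is then a Gaussian polynomial of degree two. Hypercontractivity and the Paley–Zygmund inequality give
$$\mathbb P\big(|F|\ge\tfrac12|\mathbb E[F\mid X]|\ \big|\ X\big)\ge1/144 .$$
Apply the bound just proved with $\varepsilon/144$, and enlarge $C_q$. □

### A.6. Size of the error and examples

*Proof of Proposition 1.* On the circle, Lemma 1 gives $|\kappa|\le12nt/(n-k)$. We have $B(z,\bar z)=\sigma^2+\sum_j\lambda_j\beta_j^2|w_j|^2$. If $\lambda_j\notin[|\kappa|/2,2|\kappa|]$, then $|w_j|\le2$. For the other indices, $|w_j|^2\le4|\lambda_j/(\lambda_j-\kappa)|^2$, and these terms sum to at most $4n$ by (A-2). This proves the first bound on $\Delta$. Integrating (A-18) gives the bound on $\mathcal E$.

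Under the lower bound on $\mu$, we have $N/(n\eta)\ge c\,c_0/t$ on the circle. By (A-3) and Lemma 1,
$$|w_j|\le\frac{|m|}{\operatorname{dist}(m,(-\infty,0])}\le\frac{C(1+\rho)}{c_0}.\qquad\square$$

*Proof of Corollary 1.* Here $\Gamma$ is bounded. Apply (A-5) with $\kappa_0=1+2\sqrt{p/n}$. This gives a bounded cutoff for $k=d$, and the cutoffs for $k>d$ are smaller. Proposition 1 then yields $\Delta^2\le4\mathbb Ey^2/n$ for $k\ge d$ and large $n$.

For $k<d$, apply (A-5) with $\kappa_0=\sqrt{\lambda_k\lambda_{k+1}}$, so that $t/\kappa_0\to1$. On the circle, $|\kappa|\ge cn$ by Lemma 1. By (A-2),
$$|\alpha-1|\le\sqrt{d/n}+\frac p{n|\kappa-1|}\to0 .$$
Hence $w_1,\dots,w_d$ are bounded, and again $\Delta^2\le C/n$.

In both cases $\mathcal E$ is bounded, and Theorem 1 gives the first claim. For the second, take $\varepsilon=n^{-3}$ and $q$ large. A union bound over $k$ and the Borel–Cantelli lemma finish the proof. □

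*Proof of Corollary 2.* Here $\Gamma$ is bounded. By (1) and $|\kappa(-t)|\ge t$,
$$\frac k2\le n\int\frac{x\,d\mu}{x+t}=\sum_j\frac{\lambda_j}{\lambda_j+|\kappa(-t)|}\le Ct^{-1/a}.$$
So $t\le Ck^{-a}$, and Proposition 1 gives $k\Delta^2\le C(k/n+k^{1-b})$. Now use Theorem 1 and $\Delta\sqrt{\mathcal E}\le k^{-1/2}(\mathcal E+k\Delta^2)$. □

*Proof of Proposition 2.* In both parts, $\sigma=0$ and $\beta$ is the first coordinate vector.

(a) Take $x\sim\mathcal N(0,I_p)$ with $p=n/2$ and $k=p/2$. The cutoff lies inside the Marčenko–Pastur bulk, so Proposition 1 gives $\Delta^2\le C/n$ and $\mathcal E\le C$. By rotational invariance, $R(\hat\beta)$ has the $\operatorname{Beta}(p/4,p/4)$ distribution. Thus $\sqrt p\,(R(\hat\beta)-1/2)$ has a nondegenerate normal limit.

(b) Take $p=n$, $k=1$ and $\Sigma=\operatorname{diag}(3,1,\dots,1)$. Let $\tilde x$ be $\sqrt\tau$ times an independent standard Gaussian vector, where $\tau=100$ with probability $1/n$ and $\tau=(n-100)/(n-1)$ otherwise. Since $\mathbb E\tau=1$, $\operatorname{Var}\tau\le C/n$ and $(\operatorname{Tr}A)^2\le n\|A\|_F^2$, the inequalities of Assumption 1 hold with $q=2$ and bounded $M$.

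By (A-5) we may take $t=\Phi(5/2)\to25/6$. If $\kappa$ is close to 3, then (1) and (A-2) force $z$ to be close to $9/2$. So $w_1$ is bounded on the circle, and $\Delta^2\le C/n$.

With $\theta=(\hat v_1^\top\beta)^2$, the risk is $3(1-\theta)^2+\theta(1-\theta)$. With probability tending to $1/e$, no sample has $\tau=100$. The data are then Gaussian, and Paul (2007) gives $\theta\to(1-\frac14)/(1+\frac12)=\frac12$. The risk tends to 1.

On the complementary event, with conditional probability tending to one, $\hat\lambda_1\ge\max_i|x_i|^2/n\ge99$ and $\theta\hat\lambda_1\le|X\beta|^2/n\le3.1$. The risk then exceeds $2.8$. □
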